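\documentclass[letterpaper, 10 pt, conference]{IEEEconf}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\osc{osc}
\DeclareMathOperator\re{Re}

\begin{document}

\title{How sharp is the computable rate bound for asynchronous ratio consensus on directed graphs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The almost sure convergence exponent $\lambda_2$ of ratio consensus is bounded by the computable second moment exponent $\eta_2/2$ of Gerencs\'er \cite{G22}. We prove converse inequalities for asynchronous push-sum on every strongly connected directed graph, assuming one i.i.d.\ message per step and transmitted fractions bounded away from $0$ and $1$. Let the graph have $p$ nodes and largest out-degree $\Delta$, with senders and recipients chosen uniformly. If the fractions have a bounded density, then $|\lambda_2|/|\eta_2|$ is at most of order $(\Delta+\log p)\log(2+1/|\eta_2|)$, and the bound on the density enters only through its logarithm. The factor $\Delta$ cannot be removed. On an explicit family with $p=2\Delta-1$, the true exponent has order $1/p$, while the computable bound has order at most $1/p^2$. For fractions without a density, including the classical value $1/2$, we prove the weaker statement that $|\lambda_2|/|\eta_2|$ is at most polynomial in $p$.
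\end{abstract}

\section{Introduction}

\emph{Ratio consensus} computes an average over a network whose links may work in one direction only. Each node holds a value and a weight, passes the same fraction of both to a neighbor, and reads out their quotient. The method goes back to the \emph{push-sum} protocol of Kempe et al.\ \cite{KDG03} and the \emph{weighted gossip} of B\'en\'ezit et al.\ \cite{BBTTV10}, who asked for its speed of convergence.

Two answers are available. Gerencs\'er and Gerencs\'er \cite{GG22} showed that the exact almost sure (a.s.) rate is the second Lyapunov exponent $\lambda_2$ of the update matrices. Such exponents are hard to evaluate in general \cite{TB97}. Building on Iutzeler et al.\ \cite{ICH13}, Gerencs\'er \cite{G22} proved $\lambda_2\le\eta_2/2<0$, where $\eta_2$ is the logarithm of the spectral radius of an explicit matrix. He also showed that higher tensor powers give no improvement. Later work has made the bound cheaper to evaluate \cite{GK24}, \cite{GK25} and has widened the class of protocols \cite{GK26}, \cite{GS26}.

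How much is lost in replacing $\lambda_2$ by $\eta_2/2$? In \cite{G22} this was examined by simulation on undirected graphs, where the two were found to be close. For linear consensus, Fagnani and Zampieri \cite{FZ08} supported mean square analysis by concentration estimates for large networks. General lower bounds for Lyapunov exponents are given in \cite{PJ13}, \cite{SFR19}, \cite{LS20}. We know of no previous comparison of $\lambda_2$ and $\eta_2$ that is valid on all directed graphs. The obstacle is that the error vector has entries of both signs. Cancellations could make a typical run very fast, while rare runs dominate the second moment.

The purpose of this paper is to give such a comparison for protocols with one message per step and fractions bounded away from $0$ and $1$. When the fractions have a bounded density, the loss is at most the out-degree, up to logarithmic factors. No symmetry, reversibility or expansion is needed. An example shows that a loss proportional to the out-degree does occur, also for the reference gossip of \cite{G22}. Without a density our upper bound on the loss is a polynomial in the number of nodes, and it does not match the example.

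\section{Technical setup and main results}
\label{sec:setup}

Values and weights on $p\ge2$ nodes are updated by $x_n=A_nx_{n-1}$ and $w_n=A_nw_{n-1}$, with $w_0=\one$. Coordinates are written as superscripts. At step $n$, node $i_n$ sends the fraction $U_n$ of its value and weight to node $j_n$. With $b_{ij}=e_j-e_i$ and $b_n=b_{i_nj_n}$, this means
\begin{equation}
\label{eq:A}
A_n=I+U_nT_n,\qquad T_n=b_ne_{i_n}^\top .
\end{equation}

\begin{assumption}
\label{ass}
The following conditions hold.
\begin{itemize}
\item The graph is strongly connected and has no loops.
\item The edges $(i_n,j_n)$ are i.i.d., and each edge $(i,j)$ has probability $q_{ij}>0$.
\item The fractions $U_n$ are i.i.d., independent of the edges, and lie in $[\alpha,1-\alpha]$ for some $0<\alpha\le1/2$.
\end{itemize}
\end{assumption}

Throughout, $c,C,c_1,C_1,\dots$ are positive constants depending \emph{only on $\alpha$}. Let $q_{\min}$ be the smallest edge probability, and put
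$$
\bar q=\max_i\sum_jq_{ij},\qquad \Delta=\bar q/q_{\min}.
$$
Since $\bar q\ge1/p$, we have $1/q_{\min}\le p\Delta$. Under \emph{uniform activation} a uniform node sends to a uniform out-neighbor, and then $\Delta$ is the largest out-degree. The reference gossip of \cite{G22} is uniform activation with $U_n=1/2$.

Let $M_n=A_n\cdots A_1$, $J=\one\one^\top/p$ and $N_n=M_n(I-J)$. Column-stochastic matrices preserve $\cH=\{x:\one^\top x=0\}$. Their operator norm on $(\cH,\|\cdot\|_1)$ is
\begin{equation}
\label{eq:norm}
\|M\|=\tfrac12\max_{k,l}\|M(e_k-e_l)\|_1\le1 .
\end{equation}
By submultiplicativity we may define
\begin{align}
\lambda_2&=\lim_n\tfrac1n\mE\log\|M_n\|=\inf_n\tfrac1n\mE\log\|M_n\|,\label{eq:lambda}\\
\eta_2&=\lim_n\tfrac1n\log\mE\|M_n\|^2=\inf_n\tfrac1n\log\mE\|M_n\|^2 .\label{eq:eta}
\end{align}
The limits do not change if $\|M_n\|$ is replaced by the Frobenius norm $\|N_n\|_F$. Moreover $\frac1n\log\|M_n\|\to\lambda_2$ a.s., by the Furstenberg--Kesten theorem \cite{FK60}. We also note that
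\begin{equation}
\label{eq:inverse}
\|A_nx\|_1\ge\tfrac\alpha2\|x\|_1\qquad(x\in\mR^p),
\end{equation}
because $A_n^{-1}=I-\frac{U_n}{1-U_n}T_n$. In particular $|\lambda_2|\le\log(2/\alpha)$.

The error of node $i$ is $x_n^i/w_n^i-\bar x=(N_nx_0)^i/w_n^i$, where $\bar x$ is the initial average. Here $w_n^i\le p$, and $1/\min_iw_n^i$ grows subexponentially a.s.\ \cite{G22}. Thus $\lambda_2$ is the exact a.s.\ exponent of the error for almost every $x_0$, see \cite{GG22}.

The exponent $\eta_2$ is the computable quantity of \cite{G22}:
$$
\eta_2=\log\rho\big(\mE(A_1^{\otimes2})(I-J)^{\otimes2}\big),
$$
where $\rho$ is the spectral radius. Indeed, $\mE N_n^{\otimes2}$ is the $n$-th power of the matrix shown. Its Frobenius norm is at most $\mE\|N_n\|_F^2$, which in turn is a fixed linear function of $\mE N_n^{\otimes2}$. By Jensen's inequality and \cite[Theorem 1]{G22}, $\lambda_2\le\eta_2/2<0$.

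Our main result is the following converse.

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass} hold, and let $U_1$ have a density bounded by $D$. Then
$$
\frac{|\eta_2|}2\le|\lambda_2|\le C(\Delta+\log p)\log\Big(2+\frac D{|\lambda_2|}\Big)|\eta_2| .
$$
\end{theorem}

By the first inequality, $|\lambda_2|$ may be replaced by $|\eta_2|$ inside the logarithm after doubling $C$. Both ends of the interval are then computable.

For example, suppose that $\Delta=O(\log p)$ and that $D$ and $1/|\eta_2|$ are polynomial in $p$. Then the bound of \cite{G22} is correct within a factor $O(\log^2p)$. Very little randomness in the fractions is required, as they may be uniform on an interval of length $p^{-100}$ around $1/2$.

The dependence on $\Delta$ is necessary. Write $\gamma=-\log\rho(\mE A_1(I-J))$ for the rate of the mean dynamics. Jensen's inequality gives $|\eta_2|\le2\gamma$.

\begin{theorem}
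\label{thm:example}
For every integer $\Delta\ge C$ there is a strongly connected directed graph with $p=2\Delta-1$ nodes and largest out-degree $\Delta$ such that, under uniform activation and for every law of $U_1$ on $[\alpha,1-\alpha]$,
$$
|\lambda_2|\ge\frac cp,\qquad |\eta_2|\le2\gamma\le\frac C{p^2}.
$$
In particular $|\lambda_2|/|\eta_2|$ is at least of order $\Delta$.
\end{theorem}

On this family Theorem \ref{thm:main} is sharp up to a factor $O(\log p)$, for $D$ polynomial in $p$. The order $1/p$ is the best possible on any graph, since the $p-1$ Lyapunov exponents on $\cH$ add up to $\mE\log(1-U_1)$. So the computable bound can miss an algorithm of optimal order by a factor of order $p$.

Without a density we have a weaker estimate.

\begin{theorem}
\label{thm:atoms}
Under Assumption \ref{ass} alone,
$$
|\lambda_2|\le Cp^6\Delta^2|\eta_2| .
$$
\end{theorem}

This is mainly informative on directed graphs whose rates are exponentially small in $p$. It shows that, under uniform activation, $\log|\lambda_2|=\log|\eta_2|+O(\log p)$.

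The proof of Theorem \ref{thm:main} has three steps. Section \ref{sec:noise} shows that the a.s.\ rate survives some additional noise, up to a logarithmic factor, and derives a logarithmic Lyapunov function. Section \ref{sec:message} bounds the effect of a single message on this function. Section \ref{sec:moments} uses the additional noise to pay for the fluctuations of the function. The qualitative principle that a.s.\ stability implies the stability of small moments is classical \cite{A84}. What we need is an order for these moments that hardly depends on the dimension.

\section{Stability under additional noise}
\label{sec:noise}

Let $\cS$ be the set of non-zero positive semidefinite matrices with range in $\cH$, and let $\preceq$ be the semidefinite order. For $\kappa\ge0$ define the order preserving linear maps
\begin{equation}
\label{eq:Phi}
\Phi_n(S)=A_nSA_n^\top+\kappa\,T_nST_n^\top .
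\end{equation}
They map $\cS$ into itself. Note that $T_nST_n^\top=S^{i_ni_n}b_nb_n^\top$.

Given the edges, $N_n$ is affine in each of $U_1,\dots,U_n$, and $\partial A_m/\partial U_m=T_m$. Let $\partial_\Lambda$ be the mixed derivative in the variables $U_m$, $m\in\Lambda$. Expanding \eqref{eq:Phi} gives
\begin{equation}
\label{eq:Z}
\begin{aligned}
Z_n(\kappa)&:=\tr\Phi_n\cdots\Phi_1(I-J)\\
&=\sum_{\Lambda\subseteq\{1,\dots,n\}}\kappa^{|\Lambda|}\|\partial_\Lambda N_n\|_F^2 .
\end{aligned}
\end{equation}

The next lemma is the only place where the density is used. Its second step is a fractional moment estimate of the kind introduced by Aizenman and Molchanov \cite{AM93} for random operators.

\begin{lemma}
\label{lem:noise}
Under the conditions of Theorem \ref{thm:main}, let $\kappa=\alpha/4$. There are $n_0\ge1$ and
\begin{equation}
\label{eq:r}
r\ge\frac{c\,|\lambda_2|}{\log(2+D/|\lambda_2|)}
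\end{equation}
such that $\mE\log Z_{n_0}(\kappa)\le-rn_0$.
\end{lemma}

\begin{proof}
We bound $Z_n$ at a large and at a small noise level, and then interpolate.

The mean of the map \eqref{eq:Phi} depends on the fractions and the noise level only through $\mE U_1$ and $\mE U_1^2+\kappa$. At the level $\kappa_*=\mE U_1(1-U_1)$ these two numbers are equal. The mean is then the same as for noiseless updates whose fractions take the values $0$ and $1$ and have mean $\mE U_1$. Those updates are column-stochastic, so their products have squared Frobenius norm at most $p$. Hence $\mE Z_n(\kappa_*)\le p$. Since $Z_n$ is non-decreasing and $\kappa_*\ge\alpha/2=2\kappa$,
\begin{equation}
\label{eq:large}
\mE\log Z_n(2\kappa)\le\log p .
\end{equation}

Next put $B=3\sqrt D$. For every real $t$,
$$
\mE|U_1-t|^{-1/2}\le D\int_{|u|\le1/(2D)}|u|^{-1/2}du\le B .
$$
Fix the edges and let $F$ be an entry of $N_n$. Averaging $|F|^{-1/2}$ over $U_m$ gives at most $B|\partial_mF|^{-1/2}$. We do this successively for all $m\in\Lambda$. As $\partial_\Lambda F$ does not depend on these variables,
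$$
\mE\big(|\partial_\Lambda F|^{1/2}|F|^{-1/2}\big)\le B^{|\Lambda|},
$$
with the convention $0/0=0$. Now use the subadditivity of the fourth root in \eqref{eq:Z}, together with $Z_n(0)\ge F^2$. For every $\eps>0$ we get
$$
\mE\big(Z_n(\eps)/Z_n(0)\big)^{1/4}\le p^2(1+B\eps^{1/4})^n .
$$
Choose $\eps=\min\{\kappa,(|\lambda_2|/(4B))^4\}$. Since $\mE\log Z_n(0)=-2|\lambda_2|n+o(n)$, Jensen's inequality yields
\begin{equation}
\label{eq:small}
\mE\log Z_n(\eps)\le-|\lambda_2|n+o(n).
\end{equation}

Finally, $Z_n$ is a polynomial with non-negative coefficients, so $\log Z_n$ is convex in the logarithm of the noise level. We have $\kappa=\eps^\theta(2\kappa)^{1-\theta}$ with $\theta=\log2/\log(2\kappa/\eps)\in(0,1]$. By \eqref{eq:large} and \eqref{eq:small},
$$
\mE\log Z_n(\kappa)\le-\theta|\lambda_2|n+o(n).
$$
Take $r=\theta|\lambda_2|/2$ and $n_0$ large. As $D\ge1$, we have $1/\theta\le C\log(2+D/|\lambda_2|)$, which gives \eqref{eq:r}.
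\end{proof}

From now on $\kappa=\alpha/4$. A standard averaging over time turns the lemma into a one-step inequality.

\begin{corollary}
\label{cor:h}
There is a random positive definite matrix $Y$, with $Y$ and $Y^{-1}$ bounded, such that $h(S)=\mE_Y\log\tr(YS)$ satisfies
\begin{equation}
\label{eq:drift}
\mE\,h(\Phi_1(S))\le h(S)-r\qquad(S\in\cS).
\end{equation}
\end{corollary}

\begin{proof}
Set
$$
h(S)=\frac1{n_0}\sum_{n=0}^{n_0-1}\mE\log\tr\Phi_n\cdots\Phi_1(S).
$$
This has the required form with $Y=\Phi_1^*\cdots\Phi_\nu^*(I)$, where $\nu$ is uniform on $\{0,\dots,n_0-1\}$ and the adjoint maps come from an independent copy of the process. The matrix $Y$ is bounded, and \eqref{eq:inverse} bounds $Y^{-1}$. The sum telescopes:
$$
\mE\,h(\Phi_1(S))-h(S)=\frac1{n_0}\mE\log\frac{\tr\Phi_{n_0}\cdots\Phi_1(S)}{\tr S}.
$$
Since $S\preceq(\tr S)(I-J)$, the quotient is at most $Z_{n_0}(\kappa)$.
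\end{proof}

The function $h$ is monotone, $h(tS)=h(S)+\log t$, and $h(S)-\log\tr S$ is bounded. This last bound depends on the network and on $n_0$. It will be used only qualitatively.

\section{The effect of a single message}
\label{sec:message}

A message along $(i,j)$ adds a multiple of $x^ib_{ij}$ to $x$. We show that this cannot raise $h$ by much. The idea is to wait until the edge is used anyway. The noise in \eqref{eq:Phi} retains enough of both $x$ and $x^ib_{ij}$ during the wait.

\begin{lemma}
\label{lem:message}
There is $K=C(\Delta+\log p)\ge1$ such that for every non-zero $x\in\cH$ and every edge $(i,j)$,
$$
h\big(xx^\top+(x^i)^2b_{ij}b_{ij}^\top\big)\le h(xx^\top)+K .
$$
\end{lemma}

\begin{proof}
Let $x_n=M_nx$, $S_0=xx^\top$ and $S_n=\Phi_n(S_{n-1})$. Let $\tau$ be the first step that uses $(i,j)$, so that $\mE\tau=1/q_{ij}$. By Corollary \ref{cor:h} and \eqref{eq:inverse}, $h(S_n)$ is a supermartingale with bounded increments. Hence
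\begin{equation}
\label{eq:stop}
\mE\,h(S_\tau)\le h(xx^\top).
\end{equation}
Put $\sigma_n=S_{n-1}^{i_ni_n}$ and $M_{n,m}=A_n\cdots A_{m+1}$, with $M_{n,n}=I$. Iterating \eqref{eq:Phi},
\begin{equation}
\label{eq:unroll}
S_n=x_nx_n^\top+\kappa\sum_{m\le n}\sigma_m(M_{n,m}b_m)(M_{n,m}b_m)^\top .
\end{equation}
In particular $|x_{m-1}^{i_m}|\le\sqrt{\sigma_m}$.

\emph{Step 1: comparing the $\sigma_n$.} Let $k$ be either endpoint of the edge used at step $m$, and let $l$ be the other one. Let $n>m$ be the next step at which $k$ sends, and suppose that $l$ sends $v$ times strictly between $m$ and $n$. Then $M_{n-1,m}e_k=e_k$. The probability vector $M_{n-1,m}e_l$ has mass at least $\alpha^v$ at $l$, hence at most $1-\alpha^v$ at $k$. Therefore $|(M_{n-1,m}b_m)^k|\ge\alpha^v$, and \eqref{eq:unroll} gives
\begin{equation}
\label{eq:link}
\sigma_n\ge\kappa\alpha^{2v}\sigma_m .
\end{equation}

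Let $V_k$ count the steps $n\le\tau$ whose sender is either $k$ or the recipient of the latest earlier message of $k$. Put $V=\max_kV_k$ and $\Gamma=(\kappa\alpha^2)^{-V}$. We claim that
\begin{equation}
\label{eq:chain}
\sqrt{\sigma_m}\le\Gamma\sqrt{\sigma_n}\quad\text{if } m\le n\le\tau,\ b_m^{i_n}\ne0 .
\end{equation}
To see this, apply \eqref{eq:link} along the successive sending times of $k=i_n$ in $(m,n]$. Each resulting factor $\kappa$ or $\alpha^2$ belongs to a different step. All these steps are counted by $V_k$, except possibly the sendings of $l$ in the first application, which are counted by $V_l$. So there are at most $2V$ factors, and \eqref{eq:chain} follows.

Given the past, a step is counted by $V_k$ with probability at most $2\bar q$. Since $1+2\bar q(e-1)\le e^{4\bar q}$, optional stopping for a non-negative supermartingale gives $\mE e^{V_k-4\bar q\tau}\le1$. Thus $\mE e^{V-4\bar q\tau}\le p$, and by Jensen's inequality
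\begin{equation}
\label{eq:V}
\mE V\le\log p+4\bar q/q_{ij}\le\log p+4\Delta .
\end{equation}

\emph{Step 2: recovering $x$ and $x^ib_{ij}$ from $S_\tau$.} Fix a realization and a vector $f\in\mR^p$. Put $f_n=M_{\tau,n}^\top f$ and $\ell=(f^\top S_\tau f)^{1/2}$. By \eqref{eq:unroll},
\begin{equation}
\label{eq:terms}
|f^\top x_\tau|\le\ell,\qquad \sqrt{\kappa\sigma_n}\,|f_n^\top b_n|\le\ell\quad(n\le\tau).
\end{equation}
Telescoping \eqref{eq:A} forwards and backwards, we have
\begin{align*}
f^\top x&=f^\top x_\tau-\sum_{m\le\tau}U_m\,x_{m-1}^{i_m}\,f^\top b_m,\\
f^\top b_m&=f_m^\top b_m-\sum_{m<n\le\tau}U_n\,b_m^{i_n}\,f_n^\top b_n .
\end{align*}
Substitute the second identity into the first. Besides $f^\top x_\tau$ there are at most $\tau^2$ non-zero terms. Each is bounded by $\sqrt{\sigma_m}|f_n^\top b_n|$ for a pair $m,n$ as in \eqref{eq:chain}. So \eqref{eq:chain} and \eqref{eq:terms} give
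$$
|f^\top x|\le2\tau^2\Gamma\ell/\sqrt\kappa .
$$
Similarly, as $i=i_\tau$,
$$
|x^i|=\Big|x_{\tau-1}^i-\sum_{m<\tau}U_m\,x_{m-1}^{i_m}\,b_m^i\Big|\le\tau\Gamma\sqrt{\sigma_\tau}.
$$
Since $f^\top b_{ij}=f_\tau^\top b_\tau$, it follows that $|x^if^\top b_{ij}|\le\tau\Gamma\ell/\sqrt\kappa$. The vector $f$ was arbitrary, so
$$
xx^\top+(x^i)^2b_{ij}b_{ij}^\top\preceq5\kappa^{-1}\tau^4\Gamma^2S_\tau .
$$
Apply $h$ and take expectations. The claim follows from \eqref{eq:stop}, \eqref{eq:V} and $\mE\log\tau\le\log(p\Delta)$.
\end{proof}

\section{From the almost sure rate to the second moment}
\label{sec:moments}

We now evaluate $h$ along a noiseless process with slightly larger fractions. The comparison rests on a scalar inequality. For $u\in[0,1]$, $a\in[1,2]$ and $z\in\mC$ put
\begin{align*}
G&=\log\big(|1+uz|^2+\kappa|z|^2\big),\\
G_a&=\log\big(|1+auz|^2+\kappa|z|^2/2\big),\\
W&=\log\big(1+|z|^2\big).
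\end{align*}

\begin{lemma}
\label{lem:scalar}
There are $a\in(1,1+\alpha]$ and $C_1\ge1$, depending only on $\alpha$, such that for all $u\in[0,1]$ and $z\in\mC$,
$$
G_a\le aG-(a-1)W,\qquad |G_a|\le C_1\big(\sqrt W+W\big).
$$
\end{lemma}

The calculation is deferred to the Appendix.

\begin{proof}[of Theorem \ref{thm:main}]
Only the second inequality needs proof. Write $h(x)$ for $h(xx^\top)$. Fix a non-zero $x\in\cH$, an edge $(i,j)$ and a fraction $u\in[\alpha,1-\alpha]$. Let $y=x^ib_{ij}$, and let $\Phi$ be the corresponding map \eqref{eq:Phi}. By the Cauchy--Schwarz inequality there is a complex number $z=z(Y)$ with
$$
\re z=\frac{x^\top Yy}{x^\top Yx},\qquad |z|^2=\frac{y^\top Yy}{x^\top Yx}.
$$
In these terms
\begin{align*}
d&:=h(\Phi(xx^\top))-h(x)=\mE_YG,\\
d_a&:=\mE_YG_a\ge h(x+auy)-h(x),\\
\omega&:=h(xx^\top+yy^\top)-h(x)=\mE_YW .
\end{align*}
Lemma \ref{lem:message} says that $\omega\le K$. Hence Lemma \ref{lem:scalar} gives
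$$
d_a\le ad-(a-1)\omega,\qquad |d_a|\le2C_1\sqrt{K\omega}\le2C_1K .
$$
Let $s=(a-1)/(4C_1^2K)$. Then $s\le1$, $|sd_a|\le1$ and $sd_a^2\le(a-1)\omega$. Consequently
\begin{equation}
\label{eq:exp}
e^{s(h(x+auy)-h(x))}\le1+sd_a+s^2d_a^2\le1+sad .
\end{equation}

Let $\xi_n\in\{0,1\}$ be i.i.d.\ with mean $1/a$, independent of everything else. Define
$$
\tilde A_n=I+\xi_naU_nT_n,\qquad \tilde x_n=\tilde A_n\cdots\tilde A_1x .
$$
As $aU_n\le1-\alpha^2$, these matrices are column-stochastic and invertible. Average \eqref{eq:exp} over the edge and the fraction. By \eqref{eq:drift} the mean of $d$ is at most $-r$, so
$$
\mE\,e^{sh(\tilde A_1x)}\le(1-sr)\,e^{sh(x)}
$$
for every non-zero $x\in\cH$. We iterate this and use the boundedness of $h(x)-\log\|x\|_2^2$ to get
$$
\mE\|\tilde x_n\|_2^{2s}=O(e^{-srn})\qquad(n\to\infty).
$$
Since $\|\tilde x_n\|_2\le\|x\|_1$ and $s\le1$, the same estimate holds for $\mE\|\tilde x_n\|_2^2$.

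Finally, $M_nx$ is the conditional expectation of $\tilde x_n$ given the edges and the fractions. By Jensen's inequality, $\mE\|M_nx\|_2^2=O(e^{-srn})$. Applying this to the columns of $I-J$ gives $|\eta_2|\ge sr$. The theorem follows from \eqref{eq:r} and $s\ge c/(\Delta+\log p)$.
\end{proof}

\section{A network on which the bound is loose}
\label{sec:example}

Let $m=\Delta-1$. Take a hub $0$ and join it to $m$ \emph{leaves} by edges in both directions. Add a directed cycle
$$
0\to1\to\dots\to m\to0
$$
through $m$ further nodes. Then $p=2m+1$, the hub has out-degree $m+1$, and all other nodes have out-degree $1$. We use uniform activation and call $(0,1)$ the \emph{gate}.

Mass that passes the gate needs about $mp$ steps to return, and the gate is used about once in $mp$ steps. A run in which it is used regularly keeps an error circulating, which slows down the moments. A typical run also contains long pauses, during which the cycle empties and the error drops exponentially. The next lemma, proved in the Appendix, quantifies this drop.

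\begin{lemma}
\label{lem:pause}
Let $\Omega_n$ be the event that the gate is not used in the first $n$ steps. Then
$$
\mE\big(\|M_n\|^2\one_{\Omega_n}\big)\le p^3(12/\alpha^2)^m\,e^{-\alpha n/(4p)} .
$$
\end{lemma}

\begin{proof}[of Theorem \ref{thm:example}]
Take $n=C_2mp$, with an integer $C_2$ so large that the bound of Lemma \ref{lem:pause} is at most $e^{-2m}$ for all $m\ge1$. We have
$$
\mP(\Omega_n)=\Big(1-\frac1{p(m+1)}\Big)^n\ge e^{-2C_2}.
$$
By Markov's inequality, $\|M_n\|^2\le e^{-m}$ with probability at least $e^{-2C_2}-e^{-m}$. For large $m$ this is at least $e^{-2C_2}/2$. Since $\|M_n\|\le1$ always, \eqref{eq:lambda} gives
$$
\lambda_2\le\frac1n\mE\log\|M_n\|\le-\frac{e^{-2C_2}}{4C_2\,p}.
$$

For the mean dynamics, let $P$ be the transition matrix of the simple random walk on the graph. Then
$$
\mE A_1=I+\frac{\mE U_1}p(P^\top-I).
$$
For a complex $\zeta\ne0$, consider the vector equal to $1$ at the hub, $\zeta^{-1}$ at the leaves and $\zeta^{k-m-1}$ at node $k$ of the cycle. It is an eigenvector of $P$ with eigenvalue $\zeta$ provided that
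$$
m+1-m\zeta^{-2}-\zeta^{-m-1}=0 .
$$
Substitute $\zeta=e^{t/m}$. As $m\to\infty$, the left-hand side tends locally uniformly to $g(t)=1+2t-e^{-t}$.

The function $g$ has a simple zero at $0$, and it has another zero $t_0$. Otherwise Hadamard's factorization would give $g(t)=te^{\beta_0+\beta_1t}$. This is impossible, because $|g|$ grows linearly along the positive real axis and exponentially along the negative one.

By Hurwitz's theorem, $P$ has an eigenvalue $\zeta=1+(t_0+o(1))/m$. So for large $m$, the matrix $\mE A_1$ has an eigenvalue $\mu\ne1$ with $|\mu-1|\le C/(mp)$. Its eigenvector has coordinate sum $0$, as $\mE A_1$ is column-stochastic. Hence $\gamma\le-\log|\mu|\le C/p^2$.
\end{proof}

\section{Fractions without a density}
\label{sec:atoms}

With a constant fraction, exact cancellations may have positive probability, and the proof of Lemma \ref{lem:noise} fails. We show instead that cancellations cannot keep the error away from a given node for long. The height function below comes from the non-linear Laplacian of a directed graph, in the sense of Yoshida \cite{Y16}.

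\begin{lemma}
\label{lem:token}
Under Assumption \ref{ass}, let $\|x\|_1=1$, $x_n=M_nx$, and let $v$ be a node. There is a stopping time $\tau$ such that
$$
\mE\tau\le\frac{2p^2}{q_{\min}},\qquad |x_\tau^v|\ge\frac1p\Big(\frac\alpha2\Big)^{p(\tau+1)} .
$$
\end{lemma}

\begin{proof}
Among the vectors $\varphi\ge0$ with $\varphi^v=0$, minimize
$$
\frac12\sum_{(i,j)}q_{ij}\big((\varphi^i-\varphi^j)_+\big)^2-\sum_i\varphi^i .
$$
Let $H=\max_i\varphi^i$, and follow a directed path from a maximizing node to $v$. By the Cauchy--Schwarz inequality the functional is at least $q_{\min}H^2/(2p)-pH$. It vanishes at $\varphi=0$, so a minimizer exists and has $H\le2p^2/q_{\min}$. Its partial derivative in $\varphi^i$ is non-negative for each $i\ne v$, that is,
\begin{equation}
\label{eq:height}
\sum_jq_{ij}(\varphi^i-\varphi^j)_+-\sum_kq_{ki}(\varphi^k-\varphi^i)_+\ge1 .
\end{equation}

Place a token at a node with $|x^i|\ge1/p$. Below, $i$ denotes the current position of the token and $\chi$ the current absolute value at $i$. At each time $n\ge0$, the token jumps to a node of lower height with absolute value at least $\alpha\chi/2$, as long as such a node exists. It makes at most $p-1$ such jumps. If it is then at $v$, we stop and set $\tau=n$. Otherwise the next message is sent, and there are three cases.
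\begin{itemize}
\item Node $i$ sends to a node $j$ of lower height. The absolute value at $j$ was below $\alpha\chi/2$, so it is now at least $\alpha\chi/2$. The token moves to $j$.
\item A node $k$ sends to $i$ and brings the absolute value there below $\chi/2$. Then the absolute value at $k$ was at least $\chi/2$, and it is now at least $\alpha\chi/2$. The token moves to $k$.
\item In all other cases the token stays, and its absolute value is still at least $\alpha\chi$.
\end{itemize}
This gives the bound on $|x_\tau^v|$. By \eqref{eq:height}, the height of the token decreases by at least $1$ in conditional expectation at every step before $\tau$. Hence $\mE\tau\le H$.
\end{proof}

\begin{proof}[of Theorem \ref{thm:atoms}]
Since $|\lambda_2|\le\log(2/\alpha)$, we may assume $|\eta_2|\le1/2$. Put $t=\lfloor1/(2|\eta_2|)\rfloor\ge1/(4|\eta_2|)$. By \eqref{eq:eta},
$$
\mE\|M_t\|\ge\mE\|M_t\|^2\ge e^{\eta_2t}\ge1/2 .
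$$
By \eqref{eq:norm}, $2\|M_t\|$ is at most the sum of $\|M_tb_{ij}\|_1$ over the edges of a spanning tree. So there is an edge $(v,j)$ with $\mE\|M_tb_{vj}\|_1\ge1/p$. As this norm is at most $2$,
\begin{equation}
\label{eq:survive}
\mP\big(\|M_tb_{vj}\|_1\ge1/(2p)\big)\ge1/(4p).
\end{equation}

Start from any $x\in\cH$ with $\|x\|_1=1$. Take $\tau$ from Lemma \ref{lem:token} and put $\beta=\alpha|x_\tau^v|/(4p)$. Condition on the history up to $\tau$, and let $M'$ and $U'$ be independent copies of $M_t$ and $U_1$. By \eqref{eq:survive}, with probability at least $1/(4p)$ the vectors
$$
M'x_\tau\quad\text{and}\quad M'(x_\tau+U'x_\tau^vb_{vj})
$$
are at distance at least $2\beta$, so that one of them has norm at least $\beta$. The first vector is distributed as $x_{\tau+t}$. The second is distributed as $x_{\tau+t+1}$, given that step $\tau+1$ uses $(v,j)$. Since $\|x_n\|_1$ is non-increasing,
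$$
\mP(\|x_{\tau+t}\|_1\ge\beta)\ge\delta:=q_{\min}/(8p).
$$

End a \emph{phase} at the first time $n>\tau$ with $\|x_n\|_1<\beta$, or at time $\tau+t$ if that comes earlier. The phase lasts at least $t$ steps with probability at least $\delta$. By \eqref{eq:inverse} the final norm is at least $\alpha\beta/2$. So by Lemma \ref{lem:token}, the expected decrease of $\log\|x_n\|_1$ over the phase is at most $L=Cp^3/q_{\min}$.

Normalize the vector and repeat, and let $n_k$ be the end of the $k$-th phase. The two estimates hold conditionally on the earlier phases. The law of large numbers for bounded martingale differences gives $\liminf n_k/k\ge\delta t$ a.s. Therefore
$$
\liminf_{k\to\infty}\frac{-\log\|M_{n_k}x\|_1}k\ge|\lambda_2|\delta t\quad\text{a.s.}
$$
The quotients on the left are non-negative and have mean at most $L$. By Fatou's lemma,
$$
|\lambda_2|\le\frac L{\delta t}\le\frac{Cp^4}{q_{\min}^2}|\eta_2|\le Cp^6\Delta^2|\eta_2| .
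$$
\end{proof}

\section{Conclusion}

We have studied push-sum with one i.i.d.\ message per step and fractions bounded away from $0$ and $1$. When the fractions have a bounded density, the computable exponent of \cite{G22} determines the true rate on every strongly connected directed graph, up to the factor $\Delta$ and logarithms. The factor $\Delta$ is necessary. It measures the wait for a rarely used edge, during which typical runs can converge quickly.

Three questions are left open. We do not know whether the logarithms in Theorem \ref{thm:main} are needed. For the reference gossip with fraction exactly $1/2$, our results place the worst value of $|\lambda_2|/|\eta_2|$ over graphs with at most $p$ nodes only between the orders $p$ and $p^8$. Finally, the proofs do not cover synchronous protocols, where many messages are sent in one step.

\section{Appendix}

\begin{proof}[of Lemma \ref{lem:scalar}]
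All estimates are uniform in $u\in[0,1]$ and $t\in[1,2]$. The numbers $e^G$ and $e^{G_t}$ lie between $c(1+|z|^2)$ and $C(1+|z|^2)$. For the lower bound, use the first summand when $|z|\le1/4$ and the second one otherwise. It follows that
$$
G-G_1\ge\tfrac12\kappa|z|^2e^{-G}\ge c_3\min\{1,|z|^2\}.
$$
We also have
$$
\partial_tG_t=\big(2u\re z+2tu^2|z|^2\big)e^{-G_t}.
$$
For $|z|\le1$,
$$
G_t=2tu\re z+O(|z|^2),\quad \partial_tG_t=2u\re z+O(|z|^2).
$$
For $|z|\ge1$, we have $G_t=W+O(1)$ and $\partial_tG_t=O(1)$. These estimates prove the second claim of the lemma. They also give
$$
G_1-\partial_tG_t\ge W-C_3\min\{1,|z|^2\}.
$$
Therefore
\begin{align*}
aG-G_a&=a(G-G_1)+\int_1^a(G_1-\partial_tG_t)\,dt\\
&\ge(a-1)W+\big(c_3-C_3(a-1)\big)\min\{1,|z|^2\}.
\end{align*}
Take $a=1+\min\{\alpha,c_3/C_3\}$.
\end{proof}

\begin{proof}[of Lemma \ref{lem:pause}]
Replace the update at the gate by the identity. This leaves $M_n$ unchanged on $\Omega_n$, so it suffices to bound $\mE\|M_n\|^2$ for the modified process.

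We use the transposed updates. A message along $(i,j)$ with fraction $u$ replaces $f^i$ by $f^i+u(f^j-f^i)$. For $k\ne0$ let $y^k=f^k-f^{k^+}$, where $k^+$ is the unique out-neighbor of $k$. Put $\vartheta=\alpha^2/12$ and
$$
Q_0=\frac1m\sum_{k\text{ leaf}}(y^k)^2,\quad Q=Q_0+\sum_{k=1}^m\vartheta^{m+1-k}(y^k)^2 .
$$
We estimate the expected change of $Q$ in one step, given $u$.

Messages from leaves change $Q_0$ by $((1-u)^2-1)Q_0/p$ in expectation. A message from the hub to a leaf $l$ changes it by $-2uy^l\bar y+u^2(y^l)^2$, where $\bar y$ is the mean of $y$ over the leaves. These messages contribute at most $u^2Q_0/p$. So the expected change of $Q_0$ is at most
$$
-2u(1-u)Q_0/p\le-\alpha Q_0/p .
$$

A message from node $k$ of the cycle multiplies $(y^k)^2$ by $(1-u)^2\le1-\alpha$. If $k\ge2$, it also adds $uy^k$ to $y^{k-1}$. A message from the hub to a leaf $l$ adds $-uy^l$ to $y^m$. For these additions we use
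$$
(y\pm uy')^2\le(1+\alpha/2)y^2+(3/\alpha)y'^2
$$
and $3\vartheta/\alpha=\alpha/4$. In the resulting bound on the expected change of $Q$, each term $\vartheta^{m+1-k}(y^k)^2$ has coefficient at most $(-\alpha+\alpha/2+\alpha/4)/p$. The coefficient of $Q_0$ is at most $(-\alpha+\alpha/4)/p$. Thus one step multiplies $\mE Q$ by at most $1-\alpha/(4p)$. The updates are i.i.d., so reversing their order preserves the law, and
$$
\mE\,Q(M_n^\top f)\le e^{-\alpha n/(4p)}Q(f).
$$

Write $\osc f=\max_if^i-\min_if^i$. Then $Q(f)\le2(\osc f)^2$. Also $\osc f\le\sum_{k\ne0}|y^k|$, which gives $(\osc f)^2\le p\,\vartheta^{-m}Q(f)$. By \eqref{eq:norm},
$$
\|M_n\|^2\le\frac p4\sum_l\big(\osc(M_n^\top e_l)\big)^2 .
$$
Taking expectations and using $Q(e_l)\le2$ proves the lemma.
\end{proof}

\end{document}
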